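\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{exmp}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\A}{\mathcal A_\delta}
\newcommand{\cS}{\mathcal S}
\newcommand{\fC}{\mathfrak C}
\newcommand{\xs}{x_\star}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nrm}[1]{\lVert #1\rVert_2}
\newcommand{\cn}[1]{\left\lVert #1\right\rVert_\circ}

\title{Solving Noisy Equations of Random Convex Functions\\ at the Optimal Rate via Re-anchoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
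The anchored regression of Bahmani and Romberg solves a system of random convex equations by convex programming, but its error bound stays at the noise level however many equations are observed. We remove this floor. If $M_0$ is the number of equations required by their theorem, we show that $O(\log M)$ convex programs in the original variables reduce the error by a factor $\sqrt{M_0/M}$, which is minimax optimal. The equations and the regularizer are general convex functions. The noise needs no moments and may depend on the equations, and some responses may be corrupted arbitrarily.

The main new requirement is that the noise level be below a threshold set by the curvature of the \emph{mean} equation. We prove that this threshold is sharp up to a constant: above it, a method that only evaluates the equations and their gradients can need exponentially many evaluations to beat the original bound. For Gaussian noise we obtain a root-$M$ rate at every noise level. Without a curvature bound we still obtain consistency at a logarithmic rate, and we show that such methods cannot do better than a power of the logarithm.
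\end{abstract}

\section{Introduction}

We wish to recover $\xs\in\R^N\setminus\{0\}$ from
\begin{equation}\label{eq:model}
y_m=f_m(\xs)+\xi_m,\qquad m=1,\dots,M,
\end{equation}
where the known functions $f_m$ are independent copies of a random convex function $f:\R^N\to\R$. We are given a unit vector $a_0$ that is positively correlated with $\xs$, called the \emph{anchor}, and a convex regularizer $\Omega:\R^N\to\R$. For $s\ge0$ put
\[
J(x)=\ip{a_0}{x}-\Omega(x),\qquad R_s(x)=\frac1M\sum_{m=1}^M\big(f_m(x)-y_m-s\big)_+ .
\]
Bahmani and Romberg \cite{BR} proposed the convex program
\begin{equation}\label{eq:AR}
\text{maximize } J(x)\quad\text{subject to}\quad R_0(x)\le R_0(\xs)+\varepsilon .
\end{equation}
Their main theorem \cite[Theorem 2.1]{BR} involves a Rademacher complexity $\fC_M$ and small-ball parameters $\tau,p$ of the vector $\nabla f(\xs)$, which we recall in Section~\ref{sec:main}. It states that, with probability at least $1-e^{-2t^2}$, the solutions of \eqref{eq:AR} satisfy
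\begin{equation}\label{eq:BR}
\nrm{\widehat x-\xs}\le\frac{2}{\tau p}\Big(\frac1M\sum_{m=1}^M|\xi_m|+\varepsilon\Big)
\qquad\text{if}\qquad M\ge4\Big(\frac{2\fC_M+t\tau}{\tau p}\Big)^2 .
\end{equation}

For random noise of size $\sigma$, this bound is of order $\sigma/(\tau p)$ for every $M$. A single outlier can make it arbitrarily large, and the program needs the unknown number $R_0(\xs)$. We address all three points. Write $M_0$ for the order of the sample size in \eqref{eq:BR}, and $\beta$ for the curvature at $\xs$ of the deterministic function $\E f$. Ignoring the dependence on the confidence level and on the quality of the anchor, our results are as follows.
\begin{enumerate}
\item For median-zero noise with $\beta\sigma\le c\,\tau^2p$, a sequence of $O(\log M)$ convex programs attains the minimax optimal error
\[
\nrm{\widehat x-\xs}\lesssim\frac{\sigma}{\tau}\sqrt{\frac{M_0}{M}} .
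\]
The first program already satisfies a bound of the form \eqref{eq:BR} for arbitrary noise, and none of them uses $R_0(\xs)$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:median}).
\item The threshold is sharp. When $\beta\sigma$ is allowed to be $C\tau^2p$, an error below $c\sigma/\tau$ can require $e^{cN}$ evaluations of the equations, for every $M$ (Theorem~\ref{thm:lower}).
\item For Gaussian noise the error is $O(M^{-1/2})$ at every noise level. With no assumption on $\beta$ it is $O(1/\sqrt{\log M})$, and no method with few evaluations can guarantee better than $1/\log^4M$ (Corollary~\ref{cor:gauss} and Theorem~\ref{thm:lower}).
\end{enumerate}
Throughout, $c$ and $C$ denote positive absolute constants. Differentiability is not required: $\nabla f(x)$ denotes a fixed measurable choice of subgradient.

\subsection{Re-anchored regression}

Let $q$ be the probability that the noise is negative, so that $q=1/2$ in the median-zero case. Given $\lambda>0$, a shift $s\ge0$ and an integer $K\ge0$, we compute
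\begin{equation}\label{eq:est}
\begin{aligned}
x_0&\in\operatorname*{argmax}_x\ \lambda J(x)-R_s(x),\\
x_k&\in\operatorname*{argmax}_x\ 2^{-k}\lambda J(x)+q\ip{G_k}{x}-R_0(x),\qquad k=1,\dots,K.
\end{aligned}
\end{equation}
Here $G_k$ is an estimate of the mean gradient $\E\nabla f(x)$ at $x=x_{k-1}$; Section~\ref{sec:recipes} explains how to form it. Each step is a penalized version of \eqref{eq:AR} with the new anchor $2^{-k}\lambda a_0+qG_k$. All steps use the same $M$ responses.

\subsection{Geometry of noisy convex equations}

Without noise, $\xs$ is a corner of the feasible set of \eqref{eq:AR}, and a whole cone of anchors selects it. Continuous noise rounds this corner. The expectation of $R_0(x)-R_0(\xs)$ is then differentiable at $\xs$ whenever $f$ is, with gradient $q\,\E\nabla f(\xs)$. If this vector is nonzero and $\Omega=0$, only one anchor direction selects $\xs$ in the limit $M\to\infty$. The floor in \eqref{eq:BR} therefore reflects a true bias.

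The term $q\ip{G_k}{x}$ approximately cancels this gradient. To see what remains, look at distance $\theta\sigma/\tau$ from $\xs$. About $\theta M$ of the equations have noise in $[0,\theta\sigma]$. At that distance they act as noiseless equations, and they restore a corner with slope of order $\theta\tau p$. The corner confines the solution as long as its slope exceeds the error in the cancellation. Each step of \eqref{eq:est} halves $\theta$, until the slope meets the sampling error $\fC_M/\sqrt M$.

\subsection{Related work}

Anchors were introduced for phase retrieval in \cite{BRphase,GS}. A penalized version that tolerates sparse corruptions in that problem is due to Hand and Voroninski \cite{HV}.

Two papers are closest to ours. Bahmani \cite{B} treats differences of convex functions with a penalized program whose linear term approximates half the average gradient at $\xs$. We take the form of our linear term from that paper. Its error bound is again proportional to $\frac1M\sum|\xi_m|$; it remarks that random noise may allow better bounds, but does not prove one. Kim, Bahmani and Lee \cite{KBL} apply \eqref{eq:AR} to max-linear regression and point out that their guarantee does not give consistency. They propose recomputing the anchor from the previous estimate and support this by experiments. Anchors are also iterated in PhaseLamp \cite{DTL}. When $\lambda=0$ and $G_k$ is the empirical mean gradient, the update in \eqref{eq:est} is the difference-of-convex algorithm \cite{PL} applied to the quantile loss \cite{KB}. Thus the idea of iterating is not ours. Our contribution is the guarantee, in the general and regularized setting of \cite{BR}, together with the lower bound.

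Nearly parametric rates are known for particular models. They include max-affine regression with sub-Gaussian noise \cite{GPGR} and its piecewise linear extension \cite{KL}. Robust recovery in smooth Gaussian single-index models is studied in \cite{DCB}. For phase retrieval with sub-Gaussian measurements and independent heavy-tailed noise, Li, Ruan and Zhang \cite{LRZ} obtain the rate $\sqrt{N\log M/M}$. These works use the explicit form of $f$, which can make a threshold on the noise unnecessary. We assume no such form, we make no smoothness assumption on the individual equations, and we lose no logarithm. We know of no earlier consistency guarantee for a tractable estimator at this level of generality.

\section{Main result}\label{sec:main}

Write $g=\nabla f(\xs)$ and $g_m=\nabla f_m(\xs)$. For $\delta\in(0,1)$ we use the same cone as \cite{BR},
\[
\A=\Big\{h:\ \sqrt{1-\delta^2}\,\nrm h+\Big\langle\frac{\delta\xs}{\nrm{\xs}}-u,\,h\Big\rangle\ge0\ \text{ for all }u\in\partial\Omega(\xs)\Big\}.
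\]
Let $\cS$ be the set of unit vectors in $\A$, and let $\cn v=\sup_{h\in\cS}|\ip vh|$. Let $\tau,p,\fC$ be positive numbers such that
\begin{equation}\label{eq:design}
\inf_{h\in\cS}\P\big(\ip gh\ge\tau\big)\ge p,\qquad
\E\cn{\sum_{m=1}^n\epsilon_mg_m}\le\fC\sqrt n\quad\text{for }n\le M,
\end{equation}
where the $\epsilon_m$ are independent random signs. We also set
\[
\mu=\sup_{h\in\cS}\E|\ip gh|\le\fC,\qquad \varsigma^2=\sup_{h\in\cS}\E\ip gh^2 .
\]
The first condition in \eqref{eq:design} is the small-ball condition of \cite{BR}. The second is the two-sided form of their complexity $\fC_n=n^{-1/2}\,\E\sup_{h\in\cS}\sum_{m\le n}\epsilon_m\ip{g_m}h$. One can always take $\fC=2\max_{n\le M}\fC_n+\varsigma$, and the explicit bounds of \cite[Section 2.2]{BR} apply to $\fC$ unchanged. If $\Omega=0$, then $\A$ contains a half-space, so $\cn\cdot=\nrm\cdot$ and $\fC=\varsigma\sqrt N$ is admissible.

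\paragraph{The anchor.} Fix $\delta_0\in(\delta,1]$. We call $a_0$ \emph{valid} if $\ip{a_0}{\xs}\ge\delta_0\nrm{\xs}$ and $\xs$ is not the unique maximizer of $J$ over $\R^N$. The second requirement only excludes the case in which no data are needed. It is automatic when $\Omega$ is zero or a norm, because $J$ is then linear on the ray through $\xs$. Put
\[
\gamma=\delta(\delta_0-\delta),\qquad \Lambda\ge1+\operatorname{dist}(0,\partial\Omega(\xs)),\qquad \kappa=\Lambda/\gamma .
\]
The margin $\delta_0>\delta$ is the price we pay for not knowing $R_0(\xs)$. In the examples below, $\kappa$ is a constant.

\paragraph{The noise.} We decompose $\xi_m=\zeta_m+e_m+o_m$. The pairs $(f_m,\zeta_m)$ are independent copies of $(f,\zeta)$. For some $q\in[0,1)$, $\rho\in(0,1]$ and $s,\sigma\ge0$, we assume that almost surely
\begin{equation}\label{eq:noise}
\begin{gathered}
\P(\zeta<0\mid f)=q,\qquad \P(0\le\zeta\le u\sigma\mid f)\ge\rho u\quad(0\le u\le1),\\
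\P(\zeta<-s\mid f)\le\frac{\Delta}{\mu},\qquad\text{where }\ \Delta=\frac{\rho\tau p}{640\kappa}.
\end{gathered}
\end{equation}
For example, symmetric Gaussian, Laplace and Cauchy noise qualify with $q=1/2$ and $\rho=1/4$. In these cases $\sigma$ is the median of $|\zeta|$, and $s$ is a higher quantile. The terms $e_m$ and $o_m$ may be chosen adversarially. We measure them by $\bar e=\frac1M\sum_m|e_m|$ and by a number $\Gamma\ge0$ such that
\begin{equation}\label{eq:out}
\sup_{h\in\cS}\frac1M\sum_{m:\,o_m\ne0}|\ip{g_m}h|\le\Gamma .
\end{equation}
The sizes of the outliers $o_m$ play no role.

\paragraph{The updates.} Let $r_0=2(s+\sigma)/\tau$. We call the vectors $G_k$ \emph{$(\beta,\nu)$-accurate} if, for $1\le k\le K$,
\begin{equation}\label{eq:G}
\nrm{x_{k-1}-\xs}\le r_0\quad\Longrightarrow\quad\cn{G_k-\E g}\le16\beta\nrm{x_{k-1}-\xs}+2^{K-k}\nu .
\end{equation}
Section~\ref{sec:recipes} constructs such vectors under the curvature bound
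\begin{equation}\label{eq:curv}
\E\big[f(\xs+h)-f(\xs)-\ip gh\big]\le\beta\nrm h^2\qquad\text{for }\nrm h\le2r_0 .
\end{equation}

\begin{thm}\label{thm:main}
Assume \eqref{eq:design} and \eqref{eq:noise}. Let $t\ge1$, $\alpha\in(0,1)$ and $\nu,\Gamma\ge0$. Suppose that $\theta\le1$ satisfies
\begin{equation}\label{eq:theta}
\theta\ge\frac{M_0}{\rho M}+\frac1\Delta\Big(\frac{4\sqrt q\,\fC}{\alpha\sqrt M}+q\nu+\Gamma\Big),
\qquad\text{where }\ M_0=2^{12}\Big(\frac{\fC^2}{\tau^2p^2}+\frac tp\Big).
\end{equation}
Run \eqref{eq:est} with $\lambda=\rho\tau p/(16\Lambda)$ and $K=\lfloor\log_2(1/\theta)\rfloor$. With probability at least $1-2e^{-t}-\alpha$, the following statements hold for all valid anchors, all $(e_m)$, and all $(o_m)$ obeying \eqref{eq:out}.
\begin{enumerate}
\item[(a)] The first program has a solution, and every solution obeys
\[
\nrm{x_0-\xs}\le\max\Big\{\frac{2(s+\sigma)}{\tau},\ \frac{32\kappa}{\rho\tau p}\,\bar e\Big\}.
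\]
\item[(b)] Suppose also that $\theta\le1/2$, that $\bar e\le\theta^2\Delta\sigma/\tau$, and that the $G_k$ are $(\beta,\nu)$-accurate with $16q\beta r_0\le\Delta$. Then all the programs have solutions, and
\[
\nrm{x_K-\xs}\le\frac{4\sigma}{\tau}\,\theta .
\]
\end{enumerate}
There is also a version of (a) for the original program \eqref{eq:AR}, with $R_s$ in place of $R_0$. It needs only $\ip{a_0}{\xs}\ge\delta\nrm{\xs}$, allows $\kappa=1$ in the definition of $\Delta$, and gives the bound $\max\{r_0,\ 8(\bar e+\varepsilon)/(\rho\tau p)\}$.
\end{thm}

To compare with \cite{BR}, take $\zeta=0$, $o_m=0$ and $e_m=\xi_m$. Then $q=s=\sigma=\Gamma=0$ and $\rho=\theta=1$ are admissible, and we may let $\alpha\to0$. This recovers \eqref{eq:BR}, up to absolute constants and with $\fC$ in place of $\fC_M$. The cost of a failure probability $e^{-t}$ improves from $t/p^2$ to $t/p$ equations. The proof, given in Section~\ref{sec:proof}, applies the small-ball method \cite{KM,Men} to thinner and thinner subsamples.

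\subsection{Explicit rates}

\subsubsection{Median-zero noise}

\begin{cor}\label{cor:median}
Assume \eqref{eq:design} with $\fC\ge\varsigma$, \eqref{eq:noise} with $q=1/2$ and $\rho=1/4$, and \eqref{eq:curv}. Let $e_m=0$, let at most $\eta M$ of the $o_m$ be nonzero, and form the $G_k$ by any applicable recipe of Proposition~\ref{prop:G}. If $\alpha\le1/4$ and
\begin{equation}\label{eq:snr}
\beta(s+\sigma)\le\frac{c\,\tau^2p}{\kappa},\qquad \frac{\fC}{\alpha\sqrt M}+\varsigma\sqrt\eta\le\frac{c\,\tau p}{\kappa},
\end{equation}
then for a suitable $K\le\log_2M$, with probability at least $1-4\alpha$,
\[
\nrm{x_K-\xs}\le\frac{C\kappa\sigma}{\tau^2p}\Big(\frac{\fC}{\alpha\sqrt M}+\varsigma\sqrt\eta\Big).
\]
\end{cor}

\begin{proof}
We first bound $\Gamma$, assuming $\eta>0$. Let $T=\varsigma/(2\sqrt\eta)$. The left side of \eqref{eq:out} is at most
\[
\eta T+\sup_{h\in\cS}\frac1M\sum_m(|\ip{g_m}h|-T)_+ .
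\]
Each summand has mean at most $\varsigma^2/(4T)$. By symmetrization and contraction (recalled in Section~\ref{sec:proof}), the uniform deviation of the average from its mean has expectation at most $4\fC/\sqrt M$. Hence \eqref{eq:out} holds with $\Gamma=\varsigma\sqrt\eta+4\fC/(\alpha\sqrt M)$, with probability at least $1-\alpha$.

Proposition~\ref{prop:G} gives $\nu\le24\fC/(\alpha\sqrt M)$ with probability at least $1-\alpha$. Take $t=\log(2/\alpha)\le1/\alpha$. Since $\fC^2\ge\varsigma^2\ge\tau^2p$, we have $M_0\le2^{13}\fC^2/(\alpha\tau^2p^2)$. Therefore
\[
\theta=\frac{C\kappa}{\tau p}\Big(\frac{\fC}{\alpha\sqrt M}+\varsigma\sqrt\eta\Big)
\]
satisfies \eqref{eq:theta}. For small $c$, \eqref{eq:snr} gives $\theta\le1/2$ and $16q\beta r_0\le\Delta$. Now apply Theorem~\ref{thm:main}(b).
\end{proof}

For $\eta=0$ and constant $\kappa,\alpha$, this rate is minimax optimal. Indeed, let $f(x)=2\tau b\ip ax$, where $a$ is standard Gaussian and $b$ is an independent Bernoulli variable with mean $4p\le1$. Let the noise be $\mathrm{Normal}(0,\sigma^2)$. Then $\beta=0$ and $\fC=4\tau\sqrt{pN}$, so the bound is of order $(\sigma/\tau)\sqrt{N/(pM)}$. This is the classical minimax error of Gaussian linear regression with about $4pM$ informative equations. It remains so on a ball far from the origin, where one anchor is valid for every candidate.

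The factor $1/\alpha$ comes from Markov's inequality, since we assume nothing about the tails of $g$. In Theorem~\ref{thm:main}, any better tail bound for the variable $Z$ in \eqref{eq:Z} can be substituted.

\begin{exmp}[Phase retrieval]
Let $f(x)=\ip ax^2$ and $\Omega=0$, where $a$ is isotropic and $\E\ip au^4\le C$ for unit vectors $u$. Then $\beta=1$ and $\varsigma\lesssim\nrm{\xs}$. Suppose the small-ball condition holds with $\tau\asymp\nrm{\xs}$ and $p\asymp1$, as it does for Gaussian $a$ and $\delta$ close to one \cite[Example 2.1]{BR}. For constant $\kappa,\alpha$ and $s+\sigma\le c\nrm{\xs}^2$, the error is $O\big(\sigma(\sqrt{N/M}+\sqrt\eta)/\nrm{\xs}\big)$.
\end{exmp}

\begin{exmp}[Sparse ReLU regression]
Let $f(x)=(\ip ax)_+$ with $a$ standard Gaussian. Although $f$ has a kink, $\E f(x)=\nrm x/\sqrt{2\pi}$ satisfies \eqref{eq:curv} with $\beta=1/\nrm{\xs}$. Let $\xs$ be $d$-sparse, let $\Omega(x)=c\lVert x\rVert_1/\sqrt d$, and let $\delta$ be close to one. Every $h\in\cS$ then has $\lVert h\rVert_1\lesssim\sqrt d$ and is bounded away from $-\xs/\nrm{\xs}$, and $\tau,p\asymp1$; see \cite[Section 2.2]{BR}. H\"older's inequality gives $\fC\lesssim\sqrt{d\log N}$, for the gradient at any point. For constant $\kappa,\alpha$ and $s+\sigma\le c\nrm{\xs}$, the error is $O\big(\sigma(\sqrt{d\log N/M}+\sqrt\eta)\big)$.
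\end{exmp}

\subsubsection{Gaussian noise of any size}

When the law of the noise is known, we can choose $q$ by adding a constant to the responses. In the lower tail of a Gaussian, the effective noise level $\sigma$ is small.

\begin{cor}\label{cor:gauss}
Assume \eqref{eq:design}, let the anchor be valid, and let the $\xi_m$ be independent $\mathrm{Normal}(0,v^2)$ variables, independent of the $f_m$. Put $L=\log(640\kappa\mu/(\tau p))$ and $M_1=(300\kappa/\alpha)^2M_0$. Apply \eqref{eq:est} to the responses $y_m+bv$, with the parameters given in the proof. Each of the following holds with probability at least $1-2e^{-t}-2\alpha$.
\begin{enumerate}
\item[(a)] If $M\ge e^4M_1$ and $b=\sqrt{\log(M/M_1)}$, then, with no assumption on the curvature,
\[
\nrm{x_0-\xs}\le\frac{2(1+L)\,v}{\tau\sqrt{\log(M/M_1)}} .
\]
\item[(b)] Assume \eqref{eq:curv} and form the $G_k$ by Proposition~\ref{prop:G}. If $b=\max\{2,\,C\kappa(1+L)\beta v/(\tau^2p)\}$ and $M\ge4e^{b^2}M_1$, then
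\[
\nrm{x_K-\xs}\le2e^{b^2/2}\,\frac v\tau\sqrt{\frac{M_1}{M}} .
\]
\end{enumerate}
\end{cor}

\begin{proof}
Let $\varphi$ be the standard normal density and $\zeta=\xi+bv$, with $b\ge2$. Set $q=\P(\zeta<0)$, $\rho=\varphi(b)/b$, $\sigma=v/b$ and $s=L\sigma$. Then $q\le\rho$ and $\rho\ge e^{-b^2}$. Since $\varphi$ increases on $[-b,0]$, we have $\P(0\le\zeta\le u\sigma)\ge\rho u$ for $u\le1$. Also
\[
\P(\zeta<-s)\le\varphi(b+L/b)/b\le\rho e^{-L}=\Delta/\mu .
\]
Thus \eqref{eq:noise} holds, and $r_0=2(1+L)v/(b\tau)$.

Use $\fC/(\tau p)\le\sqrt{M_0}/64$ and $\nu\le24\fC/(\alpha\sqrt M)$. When $M_0\le\rho M$, the right side of the inequality in \eqref{eq:theta} is at most $281(\kappa/\alpha)\sqrt{M_0/(\rho M)}$. So $\theta=e^{b^2/2}\sqrt{M_1/M}$ is admissible whenever it is at most one. In (a) it equals one. In (b) it is at most $1/2$, and the choice of $b$ gives $16q\beta r_0\le\Delta$. Both claims now follow from Theorem~\ref{thm:main}.
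\end{proof}

\subsection{The threshold on the noise is necessary}

A \emph{black-box estimator with budget $Q$} knows the law of $f$, the anchor and the responses. It may randomize and compute without limit. It learns about $f_1,\dots,f_M$ only by choosing $Q$ points adaptively; at each point it receives the values and gradients of all $M$ functions. This is the oracle model of Nemirovski and Yudin \cite{NY}. It covers \eqref{eq:AR} and \eqref{eq:est} when they are solved by first-order or cutting-plane methods, as well as gradient methods for nonconvex losses.

A \emph{family of instances} consists of one law for a differentiable convex $f$, one anchor, and finitely many choices of $\xs$ and of the conditional law of the noise. We take $\Omega=0$ and require the anchor to be valid in every instance.

\begin{thm}\label{thm:lower}
Let $N\ge C$, $0<\delta<\delta_0<1$, $\tau>0$ and $Q+1\le e^{N/16}/4$.
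\begin{enumerate}
\item[(a)] For all $\sigma>0$ and $0<p\le1/24$ there is a family of instances with the following properties.
\begin{itemize}
\item Condition \eqref{eq:design} holds with $\fC=\varsigma\sqrt N$ and $\varsigma\le C\tau\sqrt p$.
\item The noise is conditionally symmetric, is bounded by $\sigma$, and obeys \eqref{eq:noise} with $q=1/2$, $\rho=1/4$ and $s=\sigma$.
\item Condition \eqref{eq:curv} holds with $\beta\sigma\le C\tau^2p$.
\end{itemize}
For every $M$, every black-box estimator with budget $Q$ has error at least $c\sigma/\tau$, with probability at least $3/4$, on some instance of this family.
\item[(b)] For all $v>0$ and $2\le M\le\exp(N^{1/4})$ there is a family with independent $\mathrm{Normal}(0,v^2)$ noise that satisfies \eqref{eq:design} with $p=1/16$ and $\fC\le C\tau\sqrt N$, and has $\mu\le C\tau\log^2M$. Every black-box estimator with budget $Q$ has error at least $cv/(\tau\log^4M)$, with probability at least $1/2$, on some instance of this family.
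\end{enumerate}
\end{thm}

For fixed $\delta,\delta_0$ and large $M$, the family in (a) meets every hypothesis of Corollary~\ref{cor:median} except for the value of the constant in the first inequality of \eqref{eq:snr}. In particular, the hypotheses of \cite{BR} together with centered noise do not suffice for efficient consistent estimation in this model. Part (b) shows that the logarithmic nature of Corollary~\ref{cor:gauss}(a) is unavoidable. We have not determined the best power of the logarithm. The theorem is proved in Section~\ref{sec:lower}.

\section{Recipes for updating anchors}\label{sec:recipes}

As in the main theorem of \cite{BR}, we take the initial anchor as given; constructions are discussed in \cite[Section 3]{BR}. Here we construct the vectors $G_k$.

If the law of $f$ is known, no data are needed. Otherwise, step $k$ uses a batch of $n_k=\lceil2^{k-K}M\rceil$ held-out copies of $f$, independent of everything that determines $x_{k-1}$. Their responses are not used. Since $K\le\log_2M$, the batches contain at most $3M$ functions in total, so holding them out changes the sample size by a constant factor.

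\begin{prop}\label{prop:G}
Assume \eqref{eq:curv}. Each of the following choices is $(\beta,\nu)$-accurate with probability at least $1-\alpha$.
\begin{enumerate}
\item[(i)] Let $G_k$ be the value of $x\mapsto\E\nabla f(x)$ at $x_{k-1}$. Then $\nu=0$.
\item[(ii)] Suppose $\Omega=0$ and $\varsigma<\infty$. Let $G_k$ be the batch average of $\min\{1,\varsigma\sqrt{n_k}/\nrm V\}\,V$, where $V=\nabla f(x_{k-1})$. Then $\nu=24\varsigma\sqrt{N/M}/\alpha$. With this recipe we take $\fC=\varsigma\sqrt N$.
\item[(iii)] Let $\Omega$ be arbitrary, and suppose that the second inequality of \eqref{eq:design} also holds for the gradients at each point within distance $r_0$ of $\xs$. Let $G_k$ be the batch average of $\nabla f(x_{k-1})$. Then $\nu=8\fC/(\alpha\sqrt M)$.
\end{enumerate}
\end{prop}

Recipe (ii) needs no second moments away from $\xs$, because convexity supplies enough control.

\begin{proof}
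Condition on $x_{k-1}=\xs+h$ with $r=\nrm h\le r_0$, and let $d=\nabla f(\xs+h)-g$. If $r=0$, then $d=0$. In general, $d$ is a subgradient at $h$ of the nonnegative convex function $D(z)=f(\xs+z)-f(\xs)-\ip gz$. Hence $r(\ip du)_+\le D(h+ru)$ for every unit vector $u$. By \eqref{eq:curv}, $\E(\ip du)_+\le4\beta r$, and therefore
\begin{equation}\label{eq:d}
\E|\ip du|\le B:=8\beta r .
\end{equation}
In particular $\nrm{\E d}\le B$, which proves (i).

For the other two parts put $\alpha_k=2^{(k-K)/2}\alpha/4$. Then $\sum_k\alpha_k\le\alpha$ and
\begin{equation}\label{eq:batch}
\frac1{\alpha_k\sqrt{n_k}}\le\frac{4\cdot2^{K-k}}{\alpha\sqrt M}.
\end{equation}
In (iii), symmetrization and Markov's inequality give $\cn{G_k-\E g}\le B+2\fC/(\alpha_k\sqrt{n_k})$ with probability at least $1-\alpha_k$. The claim follows from \eqref{eq:batch} and a union bound.

In (ii), write $T=\varsigma\sqrt{n_k}$, $\chi=\min\{1,T/\nrm V\}$, $a=\varsigma\sqrt{N/n_k}$ and $S^2=\E\nrm{\chi V}^2/n_k$. Averaging \eqref{eq:d} over a Gaussian direction gives $\E\nrm d\le B\sqrt{\pi N/2}$. Since $\nrm{\chi V}^2\le2\nrm g^2+2T\nrm d$, we obtain
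\[
S^2\le2a^2+3aB .
\]
Moreover, $\P(\chi<1)\le n_kS^2/T^2=S^2/\varsigma^2$. By \eqref{eq:d} and the Cauchy--Schwarz inequality, every unit vector $u$ satisfies
\[
\E\ip{\chi V-g}{u}=\E\,\chi\ip du-\E\,(1-\chi)\ip gu\le B+S .
\]
Also $\E\nrm{G_k-\E G_k}^2\le S^2$. By Chebyshev's inequality, with probability at least $1-\alpha_k$,
\[
\nrm{G_k-\E g}\le B+\frac{2S}{\sqrt{\alpha_k}}\le B+\frac{3a}{\alpha_k}+2\sqrt{\frac{3aB}{\alpha_k}}\le2B+\frac{6a}{\alpha_k}.
\]
Now use \eqref{eq:batch} and a union bound.
\end{proof}

\section{Proof of the main result}\label{sec:proof}

We use three standard facts about suprema of sums of $M$ independent, identically distributed terms.
\begin{itemize}
\item \emph{Symmetrization} \cite[Lemma 6.3]{LT}: $\E\sup_\phi|\sum_m(\phi(X_m)-\E\phi)|\le2\,\E\sup_\phi|\sum_m\epsilon_m\phi(X_m)|$.
\item \emph{Contraction} \cite[Theorem 4.12]{LT}: composing every $\phi$ with a fixed $1$-Lipschitz function that vanishes at zero increases the last expectation by a factor of at most two.
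\item \emph{Bousquet's inequality} \cite{Bou}: if every $\phi$ takes values in $[0,b]$ and has variance at most $V$, then $W=\sup_\phi|\sum_m(\phi(X_m)-\E\phi)|$ obeys $W\le2\,\E W+\sqrt{2uMV}+4bu/3$ with probability at least $1-e^{-u}$.
\end{itemize}
Let $\psi(z)=\min\{(z-\tau/2)_+,\tau/2\}$. The first lemma transfers \eqref{eq:design} to subsamples selected by the noise.

\begin{lem}\label{lem:thin}
Let $(f_m,w_m)$ be independent copies of $(f,w)$, where $w\in\{0,1\}$, and let $\omega\in[0,1]$.
\begin{enumerate}
\item[(i)] If $\E[w\mid f]\le\omega$, then $\E\cn{\sum_m\epsilon_mw_mg_m}\le\fC\sqrt{\omega M}$.
\item[(ii)] If $\E[w\mid f]\ge\omega$ and $\omega M\ge2^{12}(\fC^2/(\tau p)^2+u/p)$, then with probability at least $1-e^{-u}$,
\[
\inf_{h\in\cS}\frac1M\sum_mw_m\psi(\ip{g_m}h)\ge\frac{\omega\tau p}4 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Using auxiliary randomness, increase $w$ in case (i), or decrease it in case (ii), so that $\E[w\mid f]=\omega$. In (i) this cannot decrease the expectation, by Jensen's inequality over the added signs. In (ii) it cannot increase the sum. So we may assume that $w$ is a Bernoulli variable with mean $\omega$, independent of $f$. Conditioning on the $w_m$ and using \eqref{eq:design}, we bound the expectation in (i) by $\fC\,\E(\sum_mw_m)^{1/2}\le\fC\sqrt{\omega M}$.

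For (ii), let $n=\omega M$. For $h\in\cS$ we have $\E\psi(\ip gh)\ge\tau p/2$. So there is $c_h\in(0,1]$ such that $\phi_h=c_hw\psi(\ip gh)$ has mean exactly $\omega\tau p/2$. The function $\phi_h$ takes values in $[0,\tau/2]$ and has variance at most $\omega\tau^2p/4$. Let $W$ be the uniform deviation of the sums of the $\phi_h$ from their means. Since $c_h\le1$, symmetrization, contraction and (i) give $\E W\le4\fC\sqrt n$. By Bousquet's inequality, with probability at least $1-e^{-u}$,
\[
W\le8\fC\sqrt n+\tau\sqrt{unp/2}+\tau u\le n\tau p\Big(\frac18+\frac1{64}+\frac1{4096}\Big)\le\frac{n\tau p}4 .
\]
On this event $\sum_mw_m\psi(\ip{g_m}h)\ge n\tau p/2-W\ge n\tau p/4$ for all $h\in\cS$.
\end{proof}

The error of a penalized program need not lie in $\A$, and \eqref{eq:design} concerns only that cone. The next lemma shows that the penalty controls the other directions. Define
\[
j(h)=\min_{u\in\partial\Omega(\xs)}\ip{a_0-u}{h}.
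\]
This function is continuous, positively homogeneous and superadditive, and
\begin{equation}\label{eq:j}
J(\xs+h)-J(\xs)\le j(h)\le\Lambda\nrm h .
\end{equation}

\begin{lem}\label{lem:cone}
Let $a_0$ be valid and $h\notin\A$. Then $j(h)<-\gamma\nrm h$, and for every $v\in\R^N$,
\[
|\ip vh|\le\frac5\gamma\cn v\,|j(h)| .
\]
\end{lem}

\begin{proof}
We have $\nrm{a_0-\delta\xs/\nrm{\xs}}^2\le1-2\delta\delta_0+\delta^2=1-\delta^2-2\gamma$. So this norm is at most $\sqrt{1-\delta^2}-\gamma$. By the Cauchy--Schwarz inequality and the definition of $\A$,
\begin{equation}\label{eq:incl}
j(z)\ge-\gamma\nrm z\quad\Longrightarrow\quad z\in\A .
\end{equation}
This proves the first claim.

Since $\xs$ is not the unique maximizer of $J$, \eqref{eq:j} provides a unit vector $h_0$ with $j(h_0)\ge0$, and then $h_0\in\cS$. Let $\ell=|j(h)|/\gamma>\nrm h$ and $z=h+2\ell h_0$. Then $\ell\le\nrm z\le3\ell$ and
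\[
j(z)\ge j(h)=-\gamma\ell\ge-\gamma\nrm z .
\]
Hence $z\in\A$, and $|\ip vh|\le|\ip vz|+2\ell|\ip v{h_0}|\le5\ell\cn v$.
\end{proof}

By \eqref{eq:incl}, $\A$ contains a neighborhood of $h_0$. So $\cn\cdot$ is a norm, and $g$ is integrable by \eqref{eq:design}. We now analyze a single program, deterministically.

\begin{lem}\label{lem:step}
Let $a_0$ be valid. Given real numbers $z_m$, set
\[
R(x)=\frac1M\sum_m\big(f_m(x)-f_m(\xs)-z_m-e_m\big)_+,\qquad \bar g=\frac1M\sum_m\one\{z_m<0\}\,g_m .
\]
Suppose that $\lambda'>0$, $\ell\ge0$ and $b\in\R^N$ satisfy
\begin{equation}\label{eq:stephyp}
\inf_{h\in\cS}\frac1M\sum_m\one\{0\le z_m\le\ell\}\,\psi(\ip{g_m}h)\ge2\Lambda\lambda',
\qquad\cn{b-\bar g}\le\frac{\gamma\lambda'}{10}.
\end{equation}
Then $\Phi(x)=R(x)-\ip bx-\lambda'J(x)$ attains its minimum, and every minimizer lies within distance $\max\{2\ell/\tau,\ 2\bar e/(\gamma\lambda')\}$ of $\xs$.
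\end{lem}

\begin{proof}
For fixed $u\in\R$, the function $z\mapsto(u-z)_+-(-z)_+$ is $1$-Lipschitz. It is at least $u$ when $z<0$, at least $(u-\ell)_+$ when $0\le z\le\ell$, and nonnegative when $z>\ell$. Convexity gives $f_m(\xs+h)-f_m(\xs)\ge\ip{g_m}h$. Taking $u=\ip{g_m}h$, we obtain for every $h$
\begin{equation}\label{eq:basic}
R(\xs+h)-R(\xs)\ge\ip{\bar g}{h}+\frac1M\sum_m\one\{0\le z_m\le\ell\}\,(\ip{g_m}h-\ell)_+-\bar e .
\end{equation}
Let $r=\nrm h>2\ell/\tau$. Then $(\ip{g_m}h-\ell)_+\ge r\,\psi(\ip{g_m}{h/r})$.

If $h\in\A$, then \eqref{eq:j}, \eqref{eq:stephyp} and $\gamma\le1\le\Lambda$ give
\[
\Phi(\xs+h)-\Phi(\xs)\ge\Big(2\Lambda\lambda'-\frac{\gamma\lambda'}{10}-\Lambda\lambda'\Big)r-\bar e\ge\frac{\gamma\lambda'}2\,r-\bar e .
\]
If $h\notin\A$, we drop the sum in \eqref{eq:basic} and apply Lemma~\ref{lem:cone} to $v=\bar g-b$:
\[
\Phi(\xs+h)-\Phi(\xs)\ge-\frac{\lambda'}2|j(h)|+\lambda'|j(h)|-\bar e\ge\frac{\gamma\lambda'}2\,r-\bar e .
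\]
So the continuous function $\Phi$ is coercive, and it exceeds $\Phi(\xs)$ outside the stated ball.
\end{proof}

The same inequalities show that the programs need not be solved exactly. An additive error in the objective is simply added to $\bar e$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $0\le k\le K$ write $\lambda_k=2^{-k}\lambda$ and $\Delta_k=2^{-k}\Delta$. Then
\[
2\Lambda\lambda_k=2^{-k}\rho\tau p/8,\qquad \gamma\lambda_k=40\Delta_k,\qquad \theta\le2^{-K}<2\theta .
\]

\emph{The good event.} By \eqref{eq:theta}, $2^{-k}\rho M\ge2^{K-k}M_0$. Apply Lemma~\ref{lem:thin}(ii) with $w=\one\{0\le\zeta\le2^{-k}\sigma\}$, $\omega=2^{-k}\rho$ and $u=2^{K-k}t$. Since $\sum_{i\ge0}e^{-2^it}\le2e^{-t}$, with probability at least $1-2e^{-t}$ we have
\begin{equation}\label{eq:good}
\inf_{h\in\cS}\frac1M\sum_m\one\{0\le\zeta_m\le2^{-k}\sigma\}\,\psi(\ip{g_m}h)\ge\frac{2^{-k}\rho\tau p}4
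\qquad(0\le k\le K).
\end{equation}
Next, let $V_u=\frac1M\sum_m\one\{\zeta_m<-u\}\,g_m$ and
\begin{equation}\label{eq:Z}
Z=\cn{V_0-\E V_0}+\cn{V_s-\E V_s}.
\end{equation}
By \eqref{eq:noise}, $\E V_0=q\,\E g$ and $\cn{\E V_s}\le\Delta$. Symmetrization and Lemma~\ref{lem:thin}(i) give $\E Z\le4\fC\sqrt{q/M}$. By Markov's inequality and \eqref{eq:theta}, with probability at least $1-\alpha$,
\begin{equation}\label{eq:budget}
Z+q\nu+\Gamma\le\Delta_K .
\end{equation}
From now on assume \eqref{eq:good} and \eqref{eq:budget}. These events do not involve the anchor, the adversary or the iterates.

Since $0\le\psi(z)\le|z|$, removing the indices with $o_m\ne0$ lowers the left side of \eqref{eq:good} by at most $\Gamma\le\Delta_k$. What remains is at least $2\Lambda\lambda_k$.

\emph{Part (a).} Apply Lemma~\ref{lem:step} with $z_m=\zeta_m+o_m+s$, $\ell=s+\sigma$, $b=0$ and $\lambda'=\lambda$. If $o_m=0$ and $0\le\zeta_m\le\sigma$, then $0\le z_m\le\ell$. So the first condition in \eqref{eq:stephyp} holds. The sums defining $\bar g$ and $V_s$ differ only at the outliers, and hence
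\[
\cn{\bar g}\le\Delta+Z+\Gamma\le2\Delta\le\gamma\lambda/10 .
\]
The lemma gives (a), because $2/(\gamma\lambda)=32\kappa/(\rho\tau p)$.

\emph{Part (b).} For $0\le k\le K$, the assumption on $\bar e$ gives
\[
\frac{2\bar e}{\gamma\lambda_k}=\frac{\bar e}{20\Delta_k}\le\frac{2^{-k}\sigma}{\tau}.
\]
We prove by induction that $\nrm{x_k-\xs}\le2^{-k}r_0$. The case $k=0$ follows from (a). For $k\ge1$, apply Lemma~\ref{lem:step} with $z_m=\zeta_m+o_m$, $\ell=2^{-k}\sigma$, $b=qG_k$ and $\lambda'=\lambda_k$. The first condition in \eqref{eq:stephyp} was checked above. For the second, the induction hypothesis, \eqref{eq:G} and \eqref{eq:budget} give
\[
\cn{qG_k-\bar g}\le16q\beta\,2^{1-k}r_0+2^{K-k}q\nu+Z+\Gamma\le2\Delta_k+\Delta_k\le\frac{\gamma\lambda_k}{10}.
\]
Therefore $\nrm{x_k-\xs}\le2^{1-k}\sigma/\tau\le2^{-k}r_0$. As $K\ge1$, we conclude that $\nrm{x_K-\xs}\le2^{1-K}\sigma/\tau\le4\theta\sigma/\tau$.

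\emph{The original program.} Let $\xs+h$ solve \eqref{eq:AR} with $R_s$ in place of $R_0$. Since $\xs$ is feasible, $j(h)\ge0$. The proof of \eqref{eq:incl} also works when $\delta_0=\delta$ and $\gamma=0$, so $h\in\A$. If $r=\nrm h>r_0$, then \eqref{eq:basic} and the estimates in part (a) yield
\[
\varepsilon\ge R_s(\xs+h)-R_s(\xs)\ge\Big(\frac{\rho\tau p}4-3\Delta\Big)r-\bar e\ge\frac{\rho\tau p}8\,r-\bar e .
\]
This uses only $\Delta\le\rho\tau p/640$, and it proves the last assertion.
\end{proof}

\section{Proof of the lower bound}\label{sec:lower}

We start from linear equations and add a random nonnegative \emph{mask} near each of exponentially many candidates for $\xs$. A mask vanishes often enough to preserve the small-ball condition. Its law is chosen so that the response says nothing about $\xs$ to an estimator that has not seen the correct mask.

\begin{lem}\label{lem:frame}
There is an absolute constant $B$ such that, for $N\ge C$, there are a random vector $a\in\R^N$ and at least $e^{N/16}$ unit vectors $v_j$ with the following properties:
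\begin{itemize}
\item $\P(\ip ah\ge1/2)\ge1/4$ and $\E\ip ah^2\le4$ for every unit vector $h$;
\item $\nrm{v_i-v_j}\ge1$ for $i\ne j$, and $|\ip a{v_j}|\le B$ almost surely.
\end{itemize}
\end{lem}

\begin{proof}
Draw $n=C_1N$ standard Gaussian vectors $a_i$. For large $C_1$ and $N$, the following three events occur together with positive probability: $\max_i\nrm{a_i}\le2\sqrt N$; the matrix $\frac1n\sum_ia_ia_i^{\mathsf T}$ has norm at most $4$; and for every unit vector $h$, at least half of the $a_i$ satisfy $|\ip{a_i}h|\ge1/2$. The first two are standard Gaussian norm bounds. The third follows from the Vapnik--Chervonenkis inequality, because these sets have probability greater than $0.6$ and form a class of dimension $O(N)$. Fix such vectors and let $a$ be uniform on $\{\pm a_i\}$.

Let $z$ be a standard Gaussian vector. \v Sid\'ak's lemma \cite{Sid} states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence, for large $B$,
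\[
\P\big(\max_i|\ip{a_i}z|\le B\sqrt N/2\big)\ge\P(|z_1|\le B/4)^n\ge e^{-N/32}.
\]
Also $\P(\nrm z<\sqrt N/2)\le e^{-N/4}$. So the unit vectors $v$ with $\max_i|\ip{a_i}v|\le B$ have normalized spherical measure at least $e^{-N/32}-e^{-N/4}$. Let $\{v_j\}$ be a maximal $1$-separated subset of them. The caps $\{v:\ip v{v_j}>1/2\}$ cover this set, and each has measure at most $e^{-N/8}$. Thus there are at least $e^{N/16}$ points when $N$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{The equations.} Let $\phi_j=\ip a{v_j}\in[-B,B]$. Given $a$, draw independent masks $b_j\in[0,A]$, where the law of $b_j$ depends only on $\phi_j$. The number $A$ and these laws are specified below. Define
\[
P(x)=\nrm x^2-1+\sum_j\sqrt{b_j/A}\,\big(\tfrac14-\nrm{x-v_j}^2\big)_+^2,\qquad
f(x)=\ip ax+256A\,(P(x))_+^2 .
\]
The open balls $U_j$ of radius $1/2$ about the $v_j$ are disjoint. The $j$th summand is continuously differentiable, vanishes outside $U_j$, and has Hessian between $-I$ and $2I$ inside $U_j$. So $P$ is convex, and $f$ is convex and differentiable. Direct substitution gives
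\begin{equation}\label{eq:values}
f(v_j)=\phi_j+b_j,\qquad \nabla f(v_j)=a+64\sqrt{Ab_j}\,v_j .
\end{equation}
Instance $j$ has $\xs=v_j$. If $\P(b_j=0\mid a)\ge\omega$, then the small-ball condition holds in every direction with $\tau=1/2$ and $p=\omega/4$.

At the end we replace $f(x)$ by $c_1f(x/c_2-Ta_0)$ and $y$ by $c_1y$, where $a_0$ is a fixed unit vector and $c_1/c_2=2\tau$. This produces the required value of $\tau$ and multiplies distances by $c_2$. For large $T$, it makes $a_0$ valid in every instance.

\emph{Reduction to the law of one response.} In both constructions below, the response $y$ in instance $j$ is conditionally independent of $(b_i)_{i\ne j}$ given $a$. Suppose that, for all $j$ and $a$, its conditional law given $a$ is within total variation $\epsilon$ of one fixed law. Let $\P_j$ refer to instance $j$. Let $\P_0$ refer to the experiment in which the responses are drawn from the fixed law, independently of the functions.

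Let $E_j$ be the event that one of the $Q$ queries, or the output, lies in $U_j$. Values and gradients outside $U_j$ do not depend on $b_j$. So $E_j$ is determined by the estimator's own randomness and the $M$ copies of $(a,(b_i)_{i\ne j},y)$. Therefore $\P_j(E_j)\le\P_0(E_j)+M\epsilon$. The balls are disjoint, so $\sum_j\P_0(E_j)\le Q+1$. Hence, for some $j$,
\begin{equation}\label{eq:hide}
\P_j\big(\nrm{\widehat x-v_j}<1/2\big)\le(Q+1)e^{-N/16}+M\epsilon\le\tfrac14+M\epsilon .
\end{equation}

\emph{Part (a).} Take $A=6B$. Let $b_j=0$ with conditional probability $(\phi_j+2B)/(6B)\in[1/6,1/2]$, and $b_j=6B$ otherwise. In instance $j$, draw $y$ uniformly from
\[
[-2B,\ 2\phi_j+2B]\quad\text{if }b_j=0,\qquad\quad[2\phi_j+2B,\ 10B]\quad\text{if }b_j=6B .
\]
Each interval is chosen with probability proportional to its length. So, given $a$, the response is uniform on $[-2B,10B]$, and \eqref{eq:hide} holds with $\epsilon=0$.

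The midpoint of the chosen interval is $\phi_j+b_j=f(v_j)$, and its half-length is at most $5B$. So, given $f$, the noise is uniform on a symmetric subinterval of $[-5B,5B]$. It satisfies \eqref{eq:noise} with $q=1/2$, $\rho=1/4$ and $s=\sigma=5B$. Here $r_0=40B$. Both $\varsigma$ and the Lipschitz constant of $\nabla f$ on the ball $\nrm x\le1+2r_0$ are bounded by absolute constants.

So far $p=1/24$. For smaller $p$, replace each equation, independently with probability $1-24p$, by $f\equiv0$ with a response uniform on $[-5B,5B]$. Do the same under $\P_0$. This does not affect \eqref{eq:hide}, and it gives $\varsigma^2\le Cp$ and $\beta\le Cp$. Finally, rescale with $c_1=\sigma/(5B)$. Then $\varsigma\le C\tau\sqrt p$ and $\beta\le Cp\,c_1/c_2^2\le C\tau^2p/\sigma$. The radius in \eqref{eq:hide} becomes $c_2/2=\sigma/(20B\tau)$.

\emph{Part (b).} We use moment matching, as in \cite{CL}. Let $k=\lceil\log_2(4M)\rceil$ and $A=2Bk^4$. For $1\le i\le k$, let $z_i=2Bi^4-B$, and let $\ell_i$ be the Lagrange basis polynomials for these nodes. For $|\phi|\le B$ we have $0\le z_l-\phi\le2Bl^4$, and so
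\[
|\ell_i(\phi)|\le\prod_{l\ne i}\frac{l^2}{|l^2-i^2|}\ \prod_{l\ne i}\frac{l^2}{l^2+i^2}
\le\frac{2(k!)^2}{(k-i)!\,(k+i)!}\cdot2^{1-i}\le4\cdot2^{-i}.
\]
Let $\pi$ be the law with mass $\pi_i=2^{-i}/(1-2^{-k})$ at $z_i$. Let $\pi^\phi$ put mass $1/4$ at $\phi$ and mass $\pi_i-\ell_i(\phi)/4\ge0$ at each $z_i$. Interpolation is exact for polynomials of degree less than $k$. Therefore $\pi^\phi$ is a probability law whose moments of order less than $k$ equal those of $\pi$.

Choose $b_j$ so that $\phi_j+b_j$ has conditional law $\pi^{\phi_j}$. Then $0\le b_j\le A$ and $\P(b_j=0\mid a)\ge1/4$. Also $\E[b_j\mid a]=\sum_i\pi_iz_i-\phi_j\le C$. By \eqref{eq:values} we may take $p=1/16$, and we have $\mu\le Ck^2$ and $\E\nrm g^2\le C(N+k^4)\le CN$. Thus $\fC\le C\sqrt N$ is admissible.

Add independent Gaussian noise with standard deviation $2A$. After division by $2A$, both $\pi$ and $\pi^\phi$ are supported in $[-1/2,1/2]$. If a law on this interval has moments $m_n$, then its convolution with the standard Gaussian has density $\sum_nm_nH_n/n!$ relative to that Gaussian. Here the Hermite polynomials $H_n$ are orthogonal, with squared norm $n!$. By the Cauchy--Schwarz inequality, the two convolutions are within total variation
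\[
\epsilon\le\frac12\Big(\sum_{n\ge k}\frac{(2\cdot2^{-n})^2}{n!}\Big)^{1/2}\le2^{-k}\le\frac1{4M}.
\]
So the right side of \eqref{eq:hide} is at most $1/2$. Rescaling with $c_1=v/(2A)$ turns the radius $1/2$ into $v/(8A\tau)\ge cv/(\tau\log^4M)$.
\end{proof}

The obstruction in (a) is computational. In instance $j$, a nonzero equation has its response outside the interval prescribed by a wrong candidate $v_i$ with probability at least $2\cdot\frac16\cdot\frac56$. There are at most $3^N$ candidates. An estimator that evaluates the equations at all of them therefore identifies $\xs$ exactly, with high probability, from $O(N/p)$ equations.

\end{document}
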